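# Large Margins without Ghost Samples: A Short Proof of the Sparse Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the sparse margin bound of Herbrich, Graepel and Shawe-Taylor [6] on the generalisation error of linear classifiers. The proof is an induction on the number of training examples whose only geometric step is one perceptron update. It needs no ghost sample, growth function or PAC-Bayesian theorem, and it relies on no cited result. The bound we obtain holds simultaneously for all linear classifiers with a threshold, sparse or not, and its leading constant is half the original one.

## 1 Introduction

This paper concerns the main theorem of Herbrich, Graepel and Shawe-Taylor [6, Theorem 3.3]. Suppose that the data lie in a ball of radius $\varsigma$, and that a learning algorithm attains margin $\gamma$ on $m$ examples using $d$ non-zero expansion coefficients. The theorem says that, with probability at least $1-\delta$, the generalisation error is at most

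$$2\,\frac{\kappa\ln\left(\frac{em}{\kappa}\right)+2\ln(m)+\ln\left(\frac{2}{\delta}\right)}{m-d},\qquad \kappa=\left\lceil\left(\frac{2\varsigma}{\gamma}\right)^2\right\rceil. \tag{1.1}$$

The argument in [6] combines sample compression [9], an average over permutations, the VC dimension of large margin hyperplanes and Sauer's lemma [12]. These lead to a bound on a conditional error, which is then applied to two shifted classifiers.

Later work gave bounds of similar order without sparsity. The simplest proof known to us is that of Biggs and Guedj [3], which builds on [7, 10]. For classifiers without a threshold it gives

$$\frac{8(\varsigma/\gamma)^2\ln(m)+\ln\left(\frac1\delta\right)}{m}. \tag{1.2}$$

That proof uses a PAC-Bayesian theorem, the relative entropy and tails of Gaussian measures, a comparison of randomised with deterministic classifiers, and an inversion of the binary relative entropy. To reach (1.1) one would still have to include the threshold and replace $\ln(m)$ by $\ln(em/\kappa)$. Larsen and Schalburg [8] obtain the sharper logarithm, with an unspecified constant, through random projections, randomised rounding and Rademacher complexity. Hanneke and Kontorovich [5] remove the logarithm for one particular algorithm, the Support Vector Machine without a threshold, using a ghost sample and an entropy induction.

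Our proof follows the set of classifiers with large margin and large error as the examples arrive one at a time. Its geometric step is the one in Novikoff's perceptron convergence proof [11], and its recursion is a probabilistic analogue of the usual induction for Sauer's lemma. Mistake bounds have served related purposes before. They give a compression bound for the perceptron's own output [4], they count labellings in online learning [2], and together with double sampling they give tail bounds of the same shape as ours for classes of finite Littlestone dimension [1]. Our simplification is to apply the recursion *directly to the probability of failure*, so that nothing has to be symmetrised or counted.

Section 2 fixes the setting. Section 3 states the one lemma we need and derives (1.1) from it. Appendix A proves the lemma. Appendix B, which the proof does not use, shows that the range of $\gamma$ printed in [6] needs a correction and that the intermediate conditional bound of [6] fails in general.

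Bold letters stand for vectors, and $\mathbf P$ and $\mathbf E$ for probability and expectation.

## 2 Preliminaries

The training set $Z$ consists of $m$ independent examples $(\mathbf x_i,y_i)$ from a fixed distribution on $\mathcal X\times\{-1,+1\}$. A feature map $\boldsymbol\phi$ takes $\mathcal X$ into a real Hilbert space $\mathcal K$, with $\|\boldsymbol\phi(\mathbf x)\|\le\varsigma$ almost surely. A *linear classifier* is given by a function

$$f_{\mathbf w,b}(\mathbf x)=\langle\mathbf w,\boldsymbol\phi(\mathbf x)\rangle+b,\qquad \mathbf w\in\mathcal K,\ b\in\mathbb R .$$

For $f=f_{\mathbf w,b}$, the *generalisation error* and, if $\mathbf w\neq\mathbf 0$, the *margin* are

$$R[f]=\mathbf P\big(yf(\mathbf x)\le0\big),\qquad \gamma_Z(f)=\min_{i\le m}\frac{y_if(\mathbf x_i)}{\|\mathbf w\|}.$$

A learning algorithm returns a threshold $b$ and a vector $\mathbf w=\sum_i\alpha_iy_i\boldsymbol\phi(\mathbf x_i)$, and $d$ is the number of non-zero $\alpha_i$. In [6] the algorithm must be permutation invariant and must reproduce its output from the corresponding $d$ examples. We need neither assumption.

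Replacing $\boldsymbol\phi$ by $\boldsymbol\phi/\varsigma$ and $\mathbf w$ by $\varsigma\mathbf w$ preserves $f$ and the ratio of radius to margin. In the proofs we therefore take $\varsigma=1$ and, after discarding a null set, $\|\boldsymbol\phi(\mathbf x)\|\le1$ for all $\mathbf x$. Throughout, $\delta\in(0,1]$. We make the customary assumption that the events considered are measurable.

## 3 The Sparse Margin Bound

Consider the classifiers of error above $\varepsilon$ that have a large margin on the examples seen so far, and suppose that one of them keeps its margin on the next example. It may be that none of them errs on this example, but that has probability at most $1-\varepsilon$. Otherwise two of them disagree on it by a full margin. A perceptron step *determined by the example alone* then makes progress towards one of the two, and this can happen only a bounded number of times. Appendix A turns this dichotomy into the following lemma.

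**Lemma 3.1 (Margin Induction Lemma).** *Let $\varsigma=1$. Fix $\varepsilon\ge0$, an integer $k\in\{2,\ldots,m\}$ and an interval $J$ of length $1/k$. The probability that some $f=f_{\mathbf w,b}$ satisfies*

$$\|\mathbf w\|^2\le k-1,\qquad b\in J,\qquad R[f]>\varepsilon,\qquad y_if(\mathbf x_i)\ge2\ \text{ for all } i\le m$$

*is at most $\left(\frac{em}{k}\right)^k e^{-\varepsilon m}$.*

A union bound lets $k$ and $J$ depend on the data.

**Theorem 3.2 (Uniform margin bound).** *With probability at least $1-\delta$, every linear classifier $f$ with margin $\gamma=\gamma_Z(f)>0$ and $k=\lceil(2\varsigma/\gamma)^2\rceil+1\le m$ satisfies*

$$R[f]\le\frac{k\ln\left(\frac{em}{k}\right)+4\ln(k)+\ln\left(\frac3\delta\right)}{m}. \tag{3.1}$$

*Proof.* Write $\varepsilon_k$ for the right-hand side. For each $k\in\{2,\ldots,m\}$, divide $[-3k/2,3k/2]$ into $3k^2$ intervals of length $1/k$, and apply Lemma 3.1 to each with $\varepsilon=\varepsilon_k$. Each of these events has probability at most $\delta/(3k^4)$, so their union has probability at most $\delta\sum_{k\ge2}k^{-2}<\delta$.

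Suppose that none of them occurs, and let $f$ be as in the statement. Rescale $f$ so that $\|\mathbf w\|=2/\gamma$. Then $\|\mathbf w\|^2\le k-1$ and $y_if(\mathbf x_i)\ge2$ for all $i$. If $|b|>3k/2$, move $b$ to the nearer of $\pm3k/2$. Since $\|\mathbf w\|+2\le k/2+k$, both the old and the new function have the sign of $b$ and modulus at least $2$ everywhere. The move therefore preserves $R[f]$ and the inequalities $y_if(\mathbf x_i)\ge2$. Now $b$ lies in one of the intervals, so $R[f]\le\varepsilon_k$. □

The main theorem of [6] follows by comparing terms.

**Theorem 3.3 (Sparse margin bound).** *For any learning algorithm, the following holds with probability at least $1-\delta$. If the returned classifier $f$ has $d$ non-zero coefficients and margin $\gamma\ge\varsigma\sqrt{2/m}$, then $R[f]$ is at most (1.1), read as $+\infty$ when $d=m$.*

*Proof.* If $\kappa<m$, apply Theorem 3.2 with $k=\kappa+1\le\min\{2\kappa,m\}$, and use $m\ge m-d$ together with

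$$k\ln\left(\tfrac{em}{k}\right)\le2\kappa\ln\left(\tfrac{em}{\kappa}\right),\qquad 4\ln(k)\le4\ln(m),\qquad \ln\left(\tfrac3\delta\right)\le2\ln\left(\tfrac2\delta\right).$$

Otherwise $m\le\kappa\le2m$. Then $2\kappa\ln(em/\kappa)\ge4m\ln(e/2)>m$, so (1.1) exceeds one. □

The proviso printed in [6] is $\gamma>\varsigma/\sqrt m$. The derivation there applies the conditional bound at margin $\gamma/2$, and so requires $\gamma>2\varsigma/\sqrt m$. Theorem 3.3 covers all of that range and somewhat more. Under the printed proviso the statement is false, because (1.1) can be negative (Appendix B). If $\kappa$ is capped at $m$, as is usual for bounds of this form, the proof above gives the theorem for every $\gamma>0$.

Table 1 compares the two bounds at the sample size, sparsity and confidence used in [6].

| $\gamma/\varsigma$ | $\kappa$ | eqn. (1.1) | eqn. (3.1) |
|---|---|---|---|
| 1 | 4 | 0.32 | 0.12 |
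| 1/2 | 16 | 0.69 | 0.27 |
| 1/3 | 36 | 1.13 | 0.44 |

*Table 1: The two bounds for $m=300$, $d=75$ and $\delta=0.05$, rounded to two decimals.*

## 4 Conclusion

The sparse margin bound follows from one induction and one union bound. The induction uses only the independence of the newest example from the earlier ones and the expansion of a squared norm. It also shows that the guarantee (1.1), including its constants, is due to the margin alone and requires no assumption on sparsity or on the learning algorithm.

## A Proof of Lemma 3.1

We may assume $\varepsilon<1$, since otherwise the event is empty. Let $c$ be the midpoint of $J$, and put $\theta=1-1/k$ and $\lambda=k/m$. For $\mathbf u\in\mathcal K$, $j\in\mathbb Z$ and $0\le n\le m$, let $V_n(\mathbf u,j)$ be the set of all $f=f_{\mathbf w,b}$ with

$$\|\mathbf w-\mathbf u\|^2\le j\theta,\qquad b\in J,\qquad R[f]>\varepsilon,\qquad y_if(\mathbf x_i)\ge2\ \text{ for all } i\le n .$$

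We show by induction on $n$ that, for all $\mathbf u$ and $j$,

$$\mathbf P\big(V_n(\mathbf u,j)\neq\emptyset\big)\le\lambda^{-j}(1-\varepsilon+\lambda)^n. \tag{A.1}$$

For $n=0$ this holds because the set is empty if $j<0$, while $\lambda^{-j}\ge1$ if $j\ge0$.

Assume (A.1) for some $n<m$. Write $V=V_n(\mathbf u,j)$ and $(\mathbf x,y)=(\mathbf x_{n+1},y_{n+1})$. If $V_{n+1}(\mathbf u,j)\ne\emptyset$, then some member of $V$ has $yf(\mathbf x)\ge2$, so one of the following two events occurs.

*(i) $V$ is non-empty and no member has $yf(\mathbf x)\le0$.* Condition on the first $n$ examples, which determine $V$. If $V\neq\emptyset$, fix one member. It errs on $(\mathbf x,y)$ with probability greater than $\varepsilon$. Hence event (i) has probability at most

$$(1-\varepsilon)\cdot\lambda^{-j}(1-\varepsilon+\lambda)^n .$$

*(ii) One member of $V$ has $yf(\mathbf x)\ge2$ and another has $yf(\mathbf x)\le0$.* Put $s=+1$ if $yf_{\mathbf u,c}(\mathbf x)\le1$ and $s=-1$ otherwise, and let $\mathbf a=sy\boldsymbol\phi(\mathbf x)$. Let $f_{\mathbf w,b}$ be the first of the two members if $s=+1$, and the second if $s=-1$. In both cases $sy\,(f_{\mathbf w,b}(\mathbf x)-f_{\mathbf u,c}(\mathbf x))\ge1$. Since $|b-c|\le\frac1{2k}$, this gives $\langle\mathbf w-\mathbf u,\mathbf a\rangle\ge1-\frac1{2k}$, and so

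$$\|\mathbf w-(\mathbf u+\mathbf a)\|^2\le j\theta-2\left(1-\tfrac1{2k}\right)+1=(j-1)\theta .$$

Thus (ii) implies $V_n(\mathbf u+\mathbf a,j-1)\ne\emptyset$. The vector $\mathbf a$ depends on the sample only through $(\mathbf x,y)$. We may therefore condition on $(\mathbf x,y)$ and apply (A.1) to the first $n$ examples with centre $\mathbf u+\mathbf a$. Hence event (ii) has probability at most

$$\lambda\cdot\lambda^{-j}(1-\varepsilon+\lambda)^n .$$

Adding the two bounds gives (A.1) for $n+1$.

Since $k\theta=k-1$, the event in the lemma is $V_m(\mathbf 0,k)\neq\emptyset$. By (A.1) and $1+t\le e^t$, its probability is at most

$$\left(\frac mk\right)^k\left(1-\varepsilon+\frac km\right)^m\le\left(\frac{em}{k}\right)^ke^{-\varepsilon m}. \qquad\square$$

## B Two Corrections to the Original Statements

One example explains both why we changed the proviso on $\gamma$ and why we do not reprove the conditional bound.

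Let $m$ be a large multiple of $3$, let $\boldsymbol\phi$ be the identity on $\ell^2$, and let $\mathbf e_1,\ldots,\mathbf e_{m/3}$ be orthonormal. With probability $p$ an example is $(\mathbf 0,-1)$. Otherwise its label is $+1$ and, for each $j$, its object is $\mathbf e_j$ with conditional probability $1/m$ and $-\mathbf e_j$ with conditional probability $2/m$. Thus $\varsigma=1$.

Fix $\gamma>0$. Let $S$ be the set of those $j$ for which $\mathbf e_j$ occurs exactly once in the training set and $-\mathbf e_j$ does not occur, and let $d=|S|\le m/3$. The algorithm returns $b=\gamma$ and $\mathbf w=d^{-1/2}\sum_{j\in S}\mathbf e_j$, with $\mathbf w=\mathbf 0$ if $d=0$. It is permutation invariant and reproduces its output from the $d$ examples it uses, as [6] requires.

Given that the origin is not drawn,

$$\mathbf E[d/m]=\tfrac13(1-3/m)^{m-1}\longrightarrow\tfrac13e^{-3}>0.016 .$$

Since $d/m\le1/3$, the conditional probability of $d/m\ge0.01$ is at least $3(0.016-0.01)>0.01$ for large $m$. Let $G$ be the event that the origin is not drawn and $d/m\ge0.01$, and put $\delta=(1-p)^m/100$. Then $\mathbf P(G)>\delta$. On $G$ we have $\|\mathbf w\|=1$, and the margin is exactly $\gamma$.

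**The range of the margin.** Take $p=0$ and $\gamma=1.1/\sqrt m$, which satisfies the printed proviso. Then $\kappa\ge3m$, so $\kappa\ln(em/\kappa)\le-3m\ln(3/e)$. For large $m$, (1.1) is therefore negative on $G$.

**The conditional bound.** The claim of [6, Theorem 3.2] is that, with probability at least $1-\delta$, the conditional error $R_\gamma[f]=\mathbf P\big(yf(\mathbf x)\le0\,\big|\,|f(\mathbf x)|\ge\gamma\big)$ satisfies

$$\left(1-\frac dm\right)R_\gamma[f]\le\frac{\kappa'\ln\left(\frac{em}{\kappa'}\right)+2\ln(m)+\ln\left(\frac1\delta\right)}{m},\qquad\kappa'=\left\lceil(\varsigma/\gamma)^2\right\rceil .$$

Take $p=0.001$ and $\gamma=3/4$. As $m\to\infty$, the right-hand side tends to $-\ln(1-p)<1.001\,p$. On $G$, the points of the support with $|f(\mathbf x)|<\gamma$ are exactly the $-\mathbf e_j$ with $j\in S$. Among the remaining points only the origin is misclassified. The left-hand side is therefore

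$$\frac{p\,(1-d/m)}{1-2(1-p)\,d/m}\ \ge\ p\left(1+(1-2p)\frac dm\right)>1.009\,p .$$

For large $m$ the claim thus fails with probability greater than $\delta$.
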